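# Anytime Maximin Fairness in Repeated Matching with Loss $O(\log^{3/2} n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In repeated matching, $n$ agents are matched to the same $m$ goods in each of $T$ rounds. Lim, Neoh and Teh showed how to keep the worst-off agent within $5m\cdot u_{\max}$ of the round-$t$ maximin optimum $\mathsf{OPT}(t)$ for all $t$ simultaneously, where $u_{\max}$ is the largest value of a good. We reduce this loss to $O(\log^{3/2}n)\cdot u_{\max}$, independently of $m$ and $T$, with a deterministic polynomial-time algorithm. We also show that a loss of $\Omega(\log n)\cdot u_{\max}$ is unavoidable. At round $t$, our sequence moreover loses only $O(\log(2+\mathsf{OPT}(t)/u_{\max}))\cdot u_{\max}$, and this dependence on $\mathsf{OPT}(t)$ is optimal. The main tool is a monotone rounding theorem for circulations, whose proof uses the strong thin tree theorem.

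## 1 Introduction

Many systems hand out the same resources again and again: radio channels to devices, processors to jobs, shifts to workers. A single round can rarely treat everyone well, so fairness has to come from rotation. Participants judge a rotation by what they have received so far, and the system may stop at any moment. A good rotation should therefore be fair after every round.

Lim, Neoh and Teh [11] formalize this through the maximin objective. Let $b^t(S)$ be the cumulative value of the worst-off agent after $t$ rounds of a sequence of matchings $S$, and let $\mathsf{OPT}(t)$ be the largest possible such value. They show that no single sequence need attain $\mathsf{OPT}(t)$ for all $t$. Their approximation theorem [11, Theorem 4.4] finds, in polynomial time, a sequence with
$$b^t(S)\ge \mathsf{OPT}(t)-5m\cdot u_{\max}\qquad\text{for all }t\le T.$$
This loss does not grow with $T$, but the guarantee is empty during the first $5m$ rounds. We know of no published bound that is both independent of $T$ and sublinear in $n$.

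### 1.1 Our Results

In Section 2, we set up the model and state the known results that we use.

In Section 3, we prove our main result (Theorem 3.3). A deterministic polynomial-time algorithm finds a sequence such that, for all $t\le T$,
$$b^t(S)\ge \mathsf{OPT}(t)-O\Big(\min\Big\{\log^{3/2}n,\ \log\Big(2+\frac{\mathsf{OPT}(t)}{u_{\max}}\Big)\Big\}\Big)\cdot u_{\max}.$$
The first term is the main contribution, while the second follows from classical halving. We also prove a lower bound of $\Omega(\log n)\cdot u_{\max}$ with $T=O(n^3)$. Hence the second term is tight, and the first is tight up to a factor $O(\sqrt{\log n})$. We do not close this last gap.

In Section 4, we prove the underlying rounding theorem. Any nonnegative circulation on $q$ arcs, growing linearly in time, can be followed by a nondecreasing sequence of integral circulations with error $O(\log^{3/2}q)$.

### 1.2 Related Work

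**Repeated matching.** Caragiannis and Narang [5] study envy-based fairness at the final round. Adams and Segal-Halevi [1] study proportionality after every round, for a common ranking and equal shares of every good. They report a preliminary $O(\log n)$ bound. In their setting the schedule can repeat after $n$ rounds. A maximin solution may have shares of exponentially different sizes, which is the main difficulty here.

**Rounding fractional assignments.** Rounding an assignment while nearly preserving each agent's share of her top goods is due to Budish et al. [4]. Recursive halving goes back at least to Gabow [8]. Together they give a loss of $O(\log T)\cdot u_{\max}$. Following a fractional schedule by matchings is also studied in packet switching [14].

**Discrepancy.** The Steinitz lemma, applied to utility vectors, gives a loss of $O(n)\cdot u_{\max}$. Our lower bound is a reduction to Schmidt's theorem [15]. Our algorithm uses Spencer's hyperbolic cosine potential [17] and triangular rounding in the style of Babai [3].

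**Cycle bases and thin trees.** Freedman and Hastings [7] construct triangular cycle bases of congestion $O(\log^2 n)$. Knauer [9] uses duality to obtain cycle bases of congestion $O(\log n)$. Our basis is fractional, respects a prescribed order of the arcs, and has small *squared* congestion.

Anari and Oveis Gharan [2] proved that thin trees exist up to a $\operatorname{poly}(\log\log n)$ factor. A recent OpenAI preprint [13] removes this factor algorithmically. We derive a version for forests by contracting a set with a small cut, an idea from Steiner forest packing [6, 10].

## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$, and $\log$ has base 2.

**Instances.** There are $n\ge2$ agents, $m\ge n$ goods and $T$ rounds. Agent $i$ has a rational value $u_i(g)\ge0$ for good $g$, and $u_{\max}=\max_{i,g}u_i(g)>0$. A *matching* is an injective map from agents to goods.

**Objective.** For a sequence of matchings $S=(M^1,\dots,M^T)$, let
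$$v_i^t(S)=\sum_{s\le t}u_i(M^s(i)),\qquad b^t(S)=\min_i v_i^t(S),\qquad \mathsf{OPT}(t)=\max_S b^t(S).$$

**Running time.** We say that a sequence is computed in polynomial time if any requested term can be computed deterministically in time polynomial in the input size, with $T$ written in binary.

### 2.1 Circulations and Cuts

Let $D=(V,E)$ be a digraph and $X\subseteq V$. For $f\in\mathbb R^E$, let $\partial f(X)$ be the net flow leaving $X$. We call $f$ a *circulation* if $\partial f\equiv0$. For capacities $\kappa\ge0$, let $\kappa[X]$ be the total capacity of the arcs with exactly one end in $X$. In an undirected multigraph $\mathcal G$, the number of edges with exactly one end in $X$ is $d_{\mathcal G}(X)$.

We use Gomory–Hu trees, the total unimodularity of fundamental cycle matrices, and the following classical facts. All are constructive in polynomial time; see [16].

- **Integrality.** If $\partial f$ is integer-valued, then every $f_e$ can be replaced by $\lfloor f_e\rfloor$ or $\lceil f_e\rceil$ without changing $\partial f$.
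- **Cut condition.** Given $p\in\mathbb R^V$, there is an $f$ with $\partial f=p$ and $|f|\le\kappa$ if and only if $|\sum_{v\in X}p(v)|\le\kappa[X]$ for all $X$.
- **Splitting off** [12]. In a multigraph with all degrees even, the edges at any vertex $v$ can be paired, and each pair $av,vb$ replaced by $ab$, so that the edge-connectivity between any two other vertices is preserved.

We also use one recent result.

**Theorem 2.1** (Strong thin trees [13]). *There is an absolute integer constant $C_0$ with the following property. Given a loopless $k$-edge-connected multigraph $\mathcal G$, with $k\ge1$, a deterministic polynomial-time algorithm finds a spanning tree $F$ such that $d_F(X)\le (C_0/k)\,d_{\mathcal G}(X)$ for all $X$.*

If [2, Corollary 1.8] is used instead, our proofs give the same existence results with an additional $\operatorname{poly}(\log\log n)$ factor.

### 2.2 Allocations and Bistochastic Matrices

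An agent who holds a good outside her top $n$ can move to an unassigned good among her top $n$. We may therefore discard all goods that are in nobody's top $n$ without changing $\mathsf{OPT}$, and assume $m\le n^2$. We add $m-n$ dummy agents, so that matchings become permutation matrices.

A *$t$-allocation* is a nonnegative integer $m\times m$ matrix whose rows and columns all sum to $t$. By König's theorem, it is a sum of $t$ permutation matrices. Write $v_i(A)=\sum_gA_{ig}u_i(g)$. As in [11], consider the linear program
$$b^*=\max\Big\{\min_{i\in[n]}v_i(B)\ :\ B\text{ bistochastic}\Big\}.\tag{P}$$

Let $g_{i,1},\dots,g_{i,m}$ list the goods from best to worst for agent $i$, in any order for a dummy. The *ranking network* has a vertex for each good and for each pair $(i,r)\in[m]^2$. A matrix $A$ defines a flow on it:

- the arc $g_{i,r}\to(i,r)$ carries $A_{i,g_{i,r}}$;
- for $r<m$, the arc $(i,r)\to(i,r+1)$ carries $\sum_{r'\le r}A_{i,g_{i,r'}}$.

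Let $\|A\|$ be the largest absolute flow on an arc. The network has fewer than $2m^2$ arcs. Its circulations correspond exactly to the matrices with zero row and column sums. The next lemma is standard; compare [4].

**Lemma 2.2.** *Let $B$ be optimal for (P).*

1. *If $A$ is a $t$-allocation, then $v_i(A)\ge tb^*-\|A-tB\|\,u_{\max}$ for all $i\in[n]$.*
2. *Some $t$-allocation $A$ has $\|A-tB\|\le1$, and $tb^*-u_{\max}\le\mathsf{OPT}(t)\le tb^*$.*
3. *Every $2t$-allocation $A$ can be halved: it is the sum of two $t$-allocations, each within $1/2$ of $A/2$ in $\|\cdot\|$.*

*Proof.* Row $i$ of $A-tB$ sums to zero. Let $P_r$ be its prefix sums in the order of agent $i$. Summation by parts gives
$$v_i(A-tB)=\sum_{r<m}P_r\big(u_i(g_{i,r})-u_i(g_{i,r+1})\big),$$
which proves (1). Integrality applied to $tB$ gives the allocation in (2), and with (1) it gives the lower bound on $\mathsf{OPT}(t)$. The upper bound holds because an average of $t$ matchings is feasible for (P). Integrality applied to $A/2$ gives (3). ∎

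## 3 Anytime Optimality

### 3.1 Lower Bound

We first show that the loss must grow with the number of agents.

**Theorem 3.1.** *For all large even $n$, there is an instance with $m=n+1$, $T=O(n^3)$ and $u_{\max}\le3$ in which every sequence $S$ has a round $t$ with $b^t(S)\le\mathsf{OPT}(t)-\Omega(\log n)$.*

*Proof.* Schmidt's theorem [15] gives a constant $c>0$ such that, for any $\xi_1,\dots,\xi_r\in[0,1)$, some $p\le r$ and $\alpha\in(0,1]$ satisfy
$$\big|\#\{s\le p:\xi_s<\alpha\}-p\alpha\big|\ge c\log r.$$

Let $n=2r-2$ and $T=2r^3$. The goods are $g_1,\dots,g_r$ and $g'_1,\dots,g'_{r-1}$. For each $i\in[r-1]$ there is a pair of agents $a_i,a_i'$ with
$$u_{a_i}(g_i')=3-\tfrac ir,\quad u_{a_i}(g_i)=2-\tfrac ir,\quad u_{a_i'}(g_i')=2+\tfrac ir,\quad u_{a_i'}(g_{i+1})=1+\tfrac ir.$$
All other values are zero. In one round, pair $i$ receives total value 4 if it gets $(g_i,g_i')$, which we call *left*, or $(g_i',g_{i+1})$, which we call *right*. Otherwise it receives at most 3.

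Call a round *regular* if every pair receives 4. If pair $i$ is right, then pair $i+1$ cannot be left. So regular rounds correspond to indices $j\in[r]$, where exactly the pairs $i\ge j$ are right. Over $p$ regular rounds with indices $j_1,\dots,j_p$, agents $a_i$ and $a_i'$ receive, respectively,
$$2p\pm\big(\#\{s\le p:j_s\le i\}-pi/r\big).\tag{1}$$
Taking $p=t$ and $j_s=\lceil sr/t\rceil$ shows that $\mathsf{OPT}(t)\ge2t-1$.

Fix $S$ and let $\rho=\max_t(2t-b^t(S))\ge0$. It suffices to show that $\rho=\Omega(\log r)$, so assume $\rho\le r$. Each pair falls short of 4 in at most $2\rho$ rounds. Fewer than $2r^2$ rounds are therefore irregular, and some $r$ consecutive rounds are all regular. Let $j_1,\dots,j_r$ be their indices.

A pair has total value at most $4t$ at round $t$, so every agent's value lies in $[2t-\rho,2t+\rho]$. The bracket in (1) thus has absolute value at most $2\rho$ for all $p\le r$ and all $i$. Apply Schmidt's theorem to $\xi_s=(j_s-1)/r$ and take $i=\lceil\alpha r\rceil$. This gives $2\rho+1\ge c\log r$. ∎

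### 3.2 Approximation Algorithm

Algorithm 1 turns a bistochastic matrix into a sequence of matchings. It calls Theorem 4.1, proved in the next section. Let $\Delta_0\ge1$, with $\Delta_0=O(\log^{3/2}m)$, be the error bound of that theorem for the ranking network.

> **Algorithm 1.** Following a bistochastic matrix $B$
>
> 1. Let $M$ have the largest coefficient in a Birkhoff decomposition of $B$ with at most $m^2$ terms. Thus $B\ge M/m^2$.
> 2. Let $L$ be the least power of two with $L\ge2m^2\Delta_0$.
> 3. Apply Theorem 4.1 to the circulation $L(B-M)$, after reversing the arcs on which it is negative. Read the output as matrices $Y^0,\dots,Y^T$.
> 4. Set $A^p=Y^p+pLM$.
> 5. Halve $A^{p+1}-A^p$ recursively to obtain the matchings of rounds $pL+1,\dots,(p+1)L$.

**Theorem 3.2.** *For every rational bistochastic $B$, Algorithm 1 computes in polynomial time matchings with*
$$\|M^1+\dots+M^t-tB\|=O(\log^{3/2}m)\qquad\text{for all }t\le T.$$

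*Proof.* The matrix $A^p$ is integral, has row and column sums $pL$, and satisfies $\|A^p-pLB\|\le\Delta_0$. Also $A^0=0$.

The arcs of entries outside $M$ were not reversed, so these entries are nondecreasing in $p$. Each entry on $M$ increases by at least $L/m^2-2\Delta_0\ge0$. Hence $A^{p+1}-A^p$ is an $L$-allocation.

Each halving inserts a cumulative matrix within $1/2$ of the average of its two neighbours in time. The error at any round is therefore at most $\Delta_0+\frac12\log L$. ∎

Our main result follows.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every instance, one can compute in polynomial time a sequence $S$ with*
$$b^t(S)\ge \mathsf{OPT}(t)-C\min\Big\{\log^{3/2}n,\ \log\Big(2+\frac{\mathsf{OPT}(t)}{u_{\max}}\Big)\Big\}\cdot u_{\max}\qquad\text{for all }t\in[T].$$

*Proof.* Scale so that $u_{\max}=1$. Let $B$ be optimal for (P), and let $\Lambda=\lceil\log^{3/2}n\rceil$. Since $m\le n^2$, Theorem 3.2 and Lemma 2.2 give a sequence $S_1$ with $b^t(S_1)\ge tb^*-O(\Lambda)$ for all $t$.

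For a second sequence $S_2$, take $2^\ell\ge T$, round $2^\ell B$ by Lemma 2.2(2), and halve recursively. By induction, the allocation of each resulting block of length $2^i$ is within 1 of $2^iB$. Every agent thus receives at least $\max\{0,2^ib^*-1\}$ in that block. A prefix is a union of blocks of distinct lengths, so
$$tb^*-b^t(S_2)\le\sum_{i:\,2^i\le t}\min\{2^ib^*,1\}\le3+\log(1+tb^*).$$

Follow $S_2$ while $tb^*\le2^\Lambda$, and then start $S_1$ from its beginning. Before the switch, the displayed bound applies and is $O(\Lambda)$. After the switch, the shortfall from $tb^*$ is $O(\Lambda)$, and $\Lambda<\log(tb^*)$. The theorem follows from $\mathsf{OPT}(t)\le tb^*\le\mathsf{OPT}(t)+1$. ∎

In Theorem 3.1 we have $\mathsf{OPT}(t)=O(n^3)$, so the second term of the minimum cannot be replaced by a sublogarithmic function.

## 4 Monotone Rounding of Circulations

**Theorem 4.1.** *Let $\lambda\ge0$ be a rational circulation in a loopless digraph $D=(V,E)$ with $q\ge2$ arcs. For every $T$, one can compute in polynomial time integral circulations $0=x^0\le x^1\le\dots\le x^T$ with*
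$$\|x^t-t\lambda\|_\infty=O(\log^{3/2}q)\qquad\text{for all }t\le T.$$

We repeatedly bisect time, making slow arcs integral first and routing the errors through faster arcs. The number of bisections is not bounded in terms of $q$. However, we arrange that the total variance charged to any one arc is $O(\log^2q)$. Controlling all arcs at once then costs a further factor $O(\sqrt{\log q})$ over the standard deviation.

### 4.1 Bands and Capacities

Let $Q$ be the least power of two that is at least $q$ and at least a large absolute constant. Put $h=10\log Q$.

Write $\lambda$ as a positive combination of at most $q$ directed cycles. A cycle has *type* $i\in\mathbb Z$ if its weight lies in $[Q^{5i},Q^{5i+5})$. It suffices to treat the even and odd types separately and add the results. So assume that all types have the same parity, and delete the arcs with $\lambda_e=0$.

If the heaviest cycle through $e$ has type $i$, then $Q^{5i}\le\lambda_e\le Q^{5i+6}$. Hence there are integer powers $\tau_0,\dots,\tau_s$ of $Q$, with $\tau_0\le1$, $\tau_s\ge T$ and $\tau_j=2^h\tau_{j-1}$, and a partition of $E$ into possibly empty *bands* $E_1,\dots,E_s$, such that
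$$Q\le\tau_j\lambda_e\le Q^7\qquad\text{for }e\in E_j.\tag{2}$$
The number $s$ is polynomial in the input size. Put $H_j=E_1\cup\dots\cup E_j$.

Number the arcs $e_1,e_2,\dots$ band by band, starting with $E_1$. Call $e_k$ *closing* if its ends are connected by $e_1,\dots,e_{k-1}$, ignoring directions. The proofs of Lemmas 4.2 and 4.4 below are in Appendix A.

**Lemma 4.2.** *One can compute in polynomial time, for each closing arc $e_k$, a rational circulation $c_k$ supported on $\{e_1,\dots,e_k\}$ with $c_k(e_k)=1$, such that*
$$\sum_kc_k(e)^2\le4(1+\ln Q)\qquad\text{for every arc }e.$$

By triangularity, the $c_k$ with $k\le p$ form a basis of the circulations supported on $\{e_1,\dots,e_p\}$.

For $e\in H_{j-1}$, let $\kappa^j_e$ be the maximum of $|c_k(e)|$ over the closing arcs $e_k\in E_j$, rounded up to a multiple of $1/Q$. An empty maximum is zero, and $\kappa^j$ is zero outside $H_{j-1}$. At most $Q$ bands are nonempty, so
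$$\sum_j(\kappa_e^j)^2\le2\sum_kc_k(e)^2+2/Q=O(\log Q).\tag{3}$$

When $j$ is fixed, write $H=H_{j-1}$, $J=E_j$ and $\kappa=\kappa^j$. We use the following terms.

- The digraph $D/H$ is obtained by deleting $H$ and contracting each weakly connected component of $(V,H)$. Its directed cycles repeat no vertex and may be loops.
- Cycles are identified with their indicator vectors. Vectors on $D/H$ are extended by zero on $H$, and $\partial$ is always computed in $D$.
- A *band circulation* is a circulation of $D/H$ supported on $J$.
- A set $X\subseteq V$ is *local* if it lies within one component of $(V,H)$.

A directed path or cycle $Z$ of $D/H$ has at most one tail and one head in each component. Therefore
$$|\partial Z(X)|\le1\qquad\text{for local }X.\tag{4}$$

**Lemma 4.3.** *If $\kappa[X]<1$, then $\partial z(X)=0$ for every band circulation $z$.*

*Proof.* Every band circulation extends to a circulation on $H\cup J$. It is therefore a linear combination of the restrictions $c_k|_J$ with $e_k\in J$ closing. We prove the claim for these by induction on $k$.

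Let $f_k$ be an integral circulation on $\{e_1,\dots,e_k\}$ with $f_k(e_k)=1$. Then $c_k-f_k$ is a combination of earlier basis vectors. By induction, $\partial(c_k|_J)(X)=\partial(f_k|_J)(X)$, which is an integer. Also
$$|\partial(c_k|_J)(X)|=|\partial(c_k|_H)(X)|\le\kappa[X]<1,$$
so this integer is zero. ∎

The next lemma breaks a band circulation into single cycles through $h$ balanced splits. It is the only place where thin trees are needed. Let $\Gamma=288C_0+9$.

**Lemma 4.4.** *Let $z\ge0$ be an integral band circulation with $\|z\|_1\le2Q^8$. One can compute in polynomial time nonnegative integral band circulations $z_\sigma$, indexed by the binary strings of length at most $h$, with $z_\emptyset=z$ and $z_\sigma=z_{\sigma0}+z_{\sigma1}$, such that:*

1. *for $|\sigma|=h$, $z_\sigma$ is zero or a directed cycle of $D/H$, and it is zero if $\sigma=0\cdots0$;*
2. *for $|\sigma|<h$, we have $\|z_{\sigma0}-z_{\sigma1}\|_\infty\le1$, and $|\partial(z_{\sigma0}-z_{\sigma1})(X)|\le(\Gamma-1)\kappa[X]$ for all local $X$.*

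### 4.2 Rounding Algorithm

The algorithm maintains real circulations $x^t$ at a growing set of times, called *checkpoints*. A *window* is the interval between two consecutive checkpoints. The proof specifies the steps in full.

> **Algorithm 2.** Monotone rounding
>
> 1. Set $x^0=0$ and $x^{\tau_s}=\tau_s\lambda$.
> 2. For $j=s,\dots,1$, run *stage $j$*:
>    - For each closing $e_k\in E_j$, in decreasing order of $k$, round $x^t(e_k)$ at every checkpoint by adding a multiple of $c_k$.
>    - Decompose the increment of every window using Lemma 4.4.
>    - Repeat $h$ times: insert a checkpoint in the middle of every window.
> 3. Return $x^0,x^1,\dots,x^T$.

*Proof of Theorem 4.1.* The following invariants will hold at the start of stage $j$, and at termination with $j=0$.

- **(I1)** The checkpoints are the multiples of $\tau_j$ in $[0,\tau_s]$, and each $x^t$ is integral outside $H_j$.
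- **(I2)** For every window $[a,b]$, the restriction of $x^b-x^a$ to $E\setminus H_j$ is zero or a directed cycle of $D/H_j$.

Both hold for $j=s$.

**The potential.** Each step acts on all checkpoints or all windows at once. The rounding step for $e_k$ has *cost* $c_k(e)^2$ on arc $e$. A bisection step in stage $j$ has cost $\Gamma^2(\kappa_e^j)^2$. By Lemma 4.2 and (3), the total cost on every arc is at most some $\beta^*=O(\log^2Q)$.

A bisection step in stage $j$, applied to windows of length $\tau$, also has a *drift*
$$\theta=\tau\sum_{e\notin H_j}\lambda_e.$$
An arc $e\in E_i$ contributes only for $\tau=\tau_{i-1},\tau_{i-1}/2,\dots$. By (2), its total contribution is at most $2\tau_{i-1}\lambda_e\le2Q^{-3}$. So all drifts sum to at most 1.

The *active* arcs are $H_j$ during the rounding steps of stage $j$, and $H_{j-1}$ during its bisection steps. Let $\beta_e$ be the total cost on $e$ of the steps not yet performed. Put $\eta=(\ln Q)^{-1/2}$ and
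$$y^t=x^t-t\lambda,\qquad \Phi(y)=\sum_{e\text{ active}}\exp(\eta^2\beta_e)\cosh(\eta y_e).$$
We maintain at every checkpoint that
$$\Phi(y^t)\le Q\exp(\eta^2\beta^*+\eta\Theta),\tag{5}$$
where $\Theta\le1$ is the total drift so far. This holds initially, since $y^t=0$. Decreasing $\beta$ or deactivating arcs preserves it.

Even with an extra factor 3 on its right side, (5) implies for every active arc that
$$|y_e^t|\le\Delta:=\ln(6Q)/\eta+\eta\beta^*+1=O(\log^{3/2}Q).\tag{6}$$
We choose the constant in the definition of $Q$ so that $2\Delta\le Q$.

**Rounding steps.** Choose a random $\gamma\in[-1,1]$ of mean zero such that $x^t(e_k)+\gamma$ is the floor or the ceiling of $x^t(e_k)$. Since $\mathbb E\exp(a\gamma)\le\exp(a^2/2)$ for all real $a$,
$$\mathbb E\cosh\big(\eta(y_e^t+\gamma c_k(e))\big)\le\cosh(\eta y_e^t)\exp\big(\eta^2c_k(e)^2\big).$$
The decrease in $\beta_e$ pays for the last factor. We replace $x^t$ by the outcome $x^t+\gamma c_k$ of smaller potential, which preserves (5).

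Subsequent steps with smaller $k$ do not change $x^t(e_k)$, so all closing arcs of $J$ become integral. Suppose $e_k\in J$ is not closing. The component of its tail in $(V,\{e_1,\dots,e_{k-1}\})$ is crossed by $e_k$ and otherwise only by arcs of larger index. By conservation and downward induction on $k$, the value $x^t(e_k)$ is integral too. Thus $x^t$ is now integral outside $H$.

**Decomposing a window.** Fix a window $[a,b]$ of length $\tau_j$, and let $W$ be the restriction of $x^b-x^a$ to $E\setminus H$. By (2) and (6), we have $0\le W_e\le Q^7+Q$ on $J$. Together with (I2), this shows that $W$ is a nonnegative integral circulation of $D/H$.

If $W$ vanishes outside $H_j$, put $Z=0$. Otherwise, choose a directed cycle $Z\le W$ of $D/H$ through an arc outside $H_j$. Outside $H_j$, the vector $Z$ is a nonzero circulation of $D/H_j$ contained in the single cycle from (I2), so it equals that cycle.

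In both cases $z=W-Z$ is a nonnegative integral band circulation with $\|z\|_1\le2Q^8$. Apply Lemma 4.4 and define
$$W_\sigma=\begin{cases}z_\sigma+Z&\text{if $\sigma$ contains no 1,}\\ z_\sigma&\text{otherwise.}\end{cases}$$
Then $W_\emptyset=W$ and $W_\sigma=W_{\sigma0}+W_{\sigma1}$. Every $W_{\sigma1}$ is a band circulation. Every $W_\sigma$ with $|\sigma|=h$ is zero or a directed cycle of $D/H$.

**Bisection steps.** Now let $[a,b]$ be a window of length $\tau$ whose increment outside $H$ is $W_\sigma$, where $|\sigma|<h$. Put
$$R=W_{\sigma0}-W_{\sigma1},\qquad \delta=y^b-y^a.$$
Let $\lambda'$ be the sum of the weighted cycles of $\lambda$ that lie within $H_j$. The remaining cycles have total weight at most $\sum_{e\notin H_j}\lambda_e$. Hence the circulation $\delta'=x^b-x^a-\tau\lambda'$ satisfies $\|\delta'-\delta\|_\infty\le\theta$.

We claim that $R$ extends to a circulation $U$ of $D$ with
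$$|U_e|\le\max\{|\delta_e'|,\ \Gamma\kappa_e\}\qquad\text{for }e\in H.\tag{7}$$
It suffices to check the cut condition in each component of $(V,H)$, so let $X$ be local.

- Suppose $\kappa[X]\ge1$. By Lemma 4.4 and (4),
$$|\partial R(X)|\le(\Gamma-1)\kappa[X]+1\le\Gamma\kappa[X].$$
- Suppose $\kappa[X]<1$. The vector $\delta'|_{E\setminus H}-R=2W_{\sigma1}-\tau\lambda'|_J$ is a band circulation. By Lemma 4.3,
$$\partial R(X)=\partial(\delta'|_{E\setminus H})(X)=-\partial(\delta'|_H)(X).$$
In absolute value, this is at most the sum of $|\delta_e'|$ over the arcs of $H$ crossing $X$.

This proves the claim.

The two candidates for the midpoint are $x^\pm=(x^a+x^b\pm U)/2$. Each is integral outside $H$. Each gives the two half-windows the increments $W_{\sigma0}$ and $W_{\sigma1}$ outside $H$, in one of the two orders. Their errors are $y^\pm=\bar y\pm U/2$, where $\bar y=(y^a+y^b)/2$.

For $\alpha,\alpha'\ge0$ we have $\cosh(\max\{\alpha,\alpha'\})\le\cosh\alpha\,\cosh\alpha'$. So (7) gives, for $e\in H$,
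$$
\begin{aligned}
\frac{\cosh(\eta y_e^+)+\cosh(\eta y_e^-)}2
&=\cosh(\eta\bar y_e)\cosh(\eta U_e/2)\\
&\le\cosh(\eta\bar y_e)\cosh(\eta\delta_e/2)\exp(\eta\theta+\eta^2\Gamma^2\kappa_e^2)\\
&=\frac{\cosh(\eta y_e^a)+\cosh(\eta y_e^b)}2\,\exp(\eta\theta+\eta^2\Gamma^2\kappa_e^2).
\end{aligned}
$$
The drift and cost of the step pay for the last factor. Hence the candidate of smaller potential satisfies (5), and we choose it. After $h$ bisection steps, (I1) and (I2) hold for $j-1$.

**The final error.** At termination all $x^t$ are integral by (I1) and nondecreasing by (I2). Every integer in $[0,T]$ is a checkpoint, and $x^0=0$ is never changed.

Let $e\in E_j$. After the rounding steps of stage $j$, its error is at most $\Delta$ at every checkpoint. Since $|R_e|\le2$, each bisection step of that stage adds at most 1. So its error is at most $\Delta+h$ at the multiples of $\tau_{j-1}$, and its values there never change again.

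Monotonicity and $\tau_{j-1}\lambda_e\le1$ now bound its error at every time by $\Delta+h+1=O(\log^{3/2}q)$.

**Running time.** There are $\nu\le q+sh$ steps. A rounding step depends only on its own checkpoint. A bisection depends only on its window and that window's decomposition. So $x^t$ can be computed by following only a nested sequence of windows containing $t$.

Each $U$ is found by a maximum flow computation after clearing denominators. A bisection multiplies the common denominator by 2, and a rounding step multiplies it by the denominator of $c_k$. All numbers therefore have polynomial length.

Finally, it suffices to choose at each step a candidate whose potential is within a factor $1+1/\nu$ of the smaller one. This loses a total factor below 3 in (5), which (6) allows. ∎

## 5 Conclusion

We reduced the anytime maximin loss in repeated matching from $5m\cdot u_{\max}$ to $O(\log^{3/2}n)\cdot u_{\max}$, and showed that $\Omega(\log n)\cdot u_{\max}$ is necessary. As a function of $\mathsf{OPT}(t)/u_{\max}$, the optimal loss is logarithmic.

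The main open question is whether $O(\log n)\cdot u_{\max}$ is achievable for every horizon. The extra factor in our bound arises because each band pays for its capacities in all of its $\Theta(\log n)$ bisection steps. It would also be useful to have a practical algorithm that avoids thin trees.

## Appendix A: Omitted Proofs in Section 4

### A.1 Proof of Lemma 4.2

Call a family $(c_k)$ of circulations *admissible* if it meets the support and normalization conditions. The non-closing arcs form a spanning forest. The fundamental cycles $f_k$ of this forest are admissible, and the matrix with columns $f_k$ is totally unimodular.

Fix weights $w_e>0$ summing to 1. Apply Gram–Schmidt to the $f_k$, in increasing order of $k$, for the inner product $\sum_ew_ef(e)f'(e)$. This gives an admissible family $(c_k)$. Put $\rho_k=\sum_ew_ec_k(e)^2$.

Let $I$ be a set of $r$ closing indices. The Gram determinant of $(f_k)_{k\in I}$ is the product of the squared distances of each $f_k$ from the span of its predecessors in $I$. Each such squared distance is at least $\rho_k$. By the Cauchy–Binet formula and total unimodularity,
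$$\prod_{k\in I}\rho_k\le\sum_{Y\subseteq E,\ |Y|=r}\ \prod_{e\in Y}w_e\le\frac1{r!}.$$
The $r$-th largest $\rho_k$ is therefore at most $(r!)^{-1/r}\le2.72/r$. Summing over $r$ gives
$$\sum_ew_e\sum_kc_k(e)^2\le2.72\,(1+\ln Q).\tag{8}$$

The vectors in $\mathbb R^E$ that dominate $(\sum_kc_k(e)^2)_e$ for some admissible family form a convex set. Suppose none of them has all coordinates below $3(1+\ln Q)$. Separation then gives a probability vector $w$ for which the left side of (8) is at least $3(1+\ln Q)$ for every admissible family. The positive weights $0.99w_e+0.01/|E|$ contradict (8).

Thus the convex function $\max_e\sum_kc_k(e)^2$ takes a value below $3(1+\ln Q)$. Admissible families are parametrized by their values on closing arcs, and these are bounded by $\sqrt{3(1+\ln Q)}$ at such a point. The ellipsoid method minimizes the function to additive error 1 in polynomial time. ∎

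### A.2 Thin Forests

Theorem 2.1 requires the whole graph to be highly connected. We need a version in which only some pairs of vertices are.

**Lemma A.1.** *Let $\mathcal G$ be a multigraph on $V$ with all degrees even, and let $k\ge1$. One can compute in polynomial time a forest $F$ on $V$, not necessarily a subgraph of $\mathcal G$, that connects every pair of vertices that is $k$-edge-connected in $\mathcal G$ and satisfies*
$$d_F(Y)\le(72C_0/k)\,d_{\mathcal G}(Y)\qquad\text{for all }Y\subseteq V.$$

*Proof.* We ignore loops and isolated vertices, and use induction on the number of remaining vertices. If there are none, take $F$ empty.

A vertex of degree below $k$ belongs to no $k$-edge-connected pair. If there is such a vertex, split it off and apply induction; splitting off increases no cut. So assume that all degrees are at least $k$.

Put $c=k/9$, and let $X$ be an inclusion-minimal nonempty set with $d_{\mathcal G}(X)\le c$. Such a set exists, since the whole vertex set has an empty cut. We have $|X|\ge2$. Fix $o\in X$. For $Y\subseteq X$, let $p(Y)$ count the edges from $Y$ to $V\setminus X$.

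**Routing the boundary.** Let $\emptyset\ne Y\subseteq X\setminus\{o\}$. Minimality gives $d_{\mathcal G}(X\setminus Y)>d_{\mathcal G}(X)$, so more than $p(Y)$ edges join $Y$ to $X\setminus Y$. By the cut condition, there is a flow $f$ on the edges inside $X$, with $|f|\le1$, that sends $p(\{v\})$ units from each $v\ne o$ to $o$.

Choose such an $f$ minimizing $\sum_e\max\{|f_e|-\frac12,0\}$. Linear programming duality gives $\pi:X\to\mathbb R$ such that the flow from $v$ to $v'$ on each edge $vv'$ minimizes
$$\max\{|a|-\tfrac12,0\}-a\big(\pi(v)-\pi(v')\big)\qquad\text{over }a\in[-1,1].$$
Thus edges within a level set of $\pi$ have $|f_e|\le\frac12$. Every other edge inside $X$ carries at least $\frac12$ towards the lower level.

A superlevel set of $\pi$ has net outflow at most $c$, so at most $2c$ edges inside $X$ leave it. Every level set $P$ therefore has $d_{\mathcal G}(P)\le2c+2c+c=5c$.

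**Finding well-connected parts.** Within each level set, repeatedly split a part into two nonempty sets whenever fewer than $c/4$ edges join them. If a level set ends with $r\ge2$ parts $P_1,\dots,P_r$, the minimality of $X$ gives
$$rc<\sum_i d_{\mathcal G}(P_i)\le5c+(r-1)c/2.$$
Hence $r<9$. Every final part $P$, including an unsplit level set, thus has $d_{\mathcal G}(P)<9c=k$ and separates no $k$-edge-connected pair.

Each part induces a $\lceil k/36\rceil$-edge-connected graph. By Theorem 2.1, it has a spanning tree using at most a $36C_0/k$ fraction of each cut of that graph.

**Recursion.** Form $\mathcal G'$ by deleting the edges inside $X$ and moving the inner end of every edge leaving $X$ to $o$. This contracts $X$. Degrees stay even, connectivity between vertices outside $X$ does not decrease, and fewer vertices are non-isolated.

Let $F'$ be the forest for $\mathcal G'$ given by induction. Let $F$ be a spanning forest of the union of $F'$ and the trees of the parts. Then $F$ connects all required pairs.

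Fix $Y$, and assume $o\notin Y$ by taking complements. Among the edges of $\mathcal G$ crossing $Y$, let $I$ be the set of those inside $X$, and let $I_0\subseteq I$ be those inside a part. Then
$$d_{\mathcal G'}(Y)\le d_{\mathcal G}(Y)-|I|+p(X\cap Y),\qquad p(X\cap Y)\le\sum_{e\in I}|f_e|\le|I|-\tfrac12|I_0|.$$
Consequently,
$$d_F(Y)\le\frac{72C_0}k\Big(d_{\mathcal G'}(Y)+\tfrac12|I_0|\Big)\le\frac{72C_0}k\,d_{\mathcal G}(Y).$$

The set $X$ and the parts are found by minimum cut computations, and $f$ and $\pi$ by linear programming. The number of edges never grows, so the construction takes polynomial time. ∎

### A.3 Proof of Lemma 4.4

Replace each $e\in H$ by $2Q\kappa_e$ parallel edges, and apply Lemma A.1 with $k=2Q$. We obtain a forest $F$ with
$$d_F(X)\le72C_0\,\kappa[X]\qquad\text{for all }X.\tag{9}$$
It connects any two vertices that no set of capacity below 1 separates. By (9), each edge of $F$ lies within a component of $(V,H)$. Orient $F$ arbitrarily, and regard its edges as new arcs. Every circulation on $J\cup F$ then restricts to a band circulation.

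**Extending $z$ to the forest.** Take a Gomory–Hu tree for $\kappa$ and delete its edges of weight below 1. The complement of each remaining component $P$ is a disjoint union of sets of capacity below 1. By Lemma 4.3, $\partial z(P)=0$.

Each component of $F$ is a union of such sets $P$. So $z$ extends to an integral circulation on $J\cup F$, whose entries have absolute value at most $\|z\|_1\le2Q^8$.

**The first $8\log Q+1$ levels.** Use integrality to split this circulation into two whose entries are floors or ceilings of half the original entries. Repeat on both halves. All pieces stay nonnegative on $J$, and we let $z_\sigma$ be their restrictions to $J$.

Two siblings differ by a circulation on $J\cup F$ with entries in $\{0,\pm1\}$. Hence $|\partial(z_{\sigma0}-z_{\sigma1})(X)|\le d_F(X)$, and (9) gives property (2) of the lemma. After these levels, every piece has entries in $\{0,\pm1\}$.

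**The remaining levels.** Decompose one such piece into arc-disjoint cycles of $J\cup F$, each following the direction of the flow. Each induces a closed directed walk in $D/H$.

Traverse these cycles one after another. Maintain a path in $D/H$, and cut off a directed cycle whenever the walk returns to a vertex of that path. At the end of each closed walk the path is empty. We obtain a list $Z_1,\dots,Z_r$ of arc-disjoint directed cycles of $D/H$, with $r\le Q$, whose sum is the restriction of the piece to $J$.

Let $X$ be local, and consider the moment when $Z_i$ is cut off. The arcs traversed so far in $J\cup F$ form arc-disjoint cycles and at most one path. Their part in $J$ thus has net flow at most $d_F(X)+1$ across $X$, in absolute value. That part equals $Z_1+\dots+Z_i$ plus the current path in $D/H$. By (4),
$$|\partial(Z_1+\dots+Z_i)(X)|\le d_F(X)+2.$$
By Lemma 4.3, the left side is zero when $\kappa[X]<1$. So it is always at most $(72C_0+2)\kappa[X]$.

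Put a zero vector at the front of the list, and append zeros until its length is $Q^2/2$. Bisect the list recursively, letting $z_\sigma$ be the sum of the corresponding block. This uses exactly the remaining $2\log Q-1$ levels and gives property (1).

The difference of two sibling blocks has entries in $\{0,\pm1\}$. It equals twice one prefix sum of the list minus two others. Its net flow across $X$ is therefore at most $4(72C_0+2)\kappa[X]=(\Gamma-1)\kappa[X]$ in absolute value, which gives property (2). ∎
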